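\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\tm}{t_{mix}}
\newcommand{\one}{\mathbf 1}

\title{A short proof of fast hold-out rates for Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study hold-out selection among finitely many predictors of a discrete, uniformly ergodic Markov chain. Garnier, Langhendries and Rynkiewicz showed that this procedure adapts to noise conditions, using a spectral Bernstein inequality and a gap between the learning and validation samples. We give a short, self-contained proof which needs neither. One solution of the Poisson equation bounds, from any initial state, the probability that the worse of two predictors wins the validation, and a union bound concludes. We recover their exponential bound and oracle inequality, with their constants, from a sharper statement in which the pseudo spectral gap does not appear.
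\end{abstract}

\maketitle

\section{Introduction}
To choose a predictor for a time series, one commonly fits several candidates on $n$ observations and keeps the one that makes the fewest mistakes on the next $m$. This is the hold-out, or out-of-sample, method (see Arlot and Celisse \cite{Arlot} for a survey). With independent data, it attains fast rates under a noise condition which it does not need to know (see Boucheron et al.\ \cite{Boucheron}, Blanchard and Massart \cite{Blanchard}, and Massart \cite{Massart}). The main result of Garnier et al.\ \cite[Theorem 5.1]{Garnier} extends this property to uniformly ergodic Markov chains. Their proof, the only one we know of, rests on the Bernstein inequality of Paulin \cite{Paulin}, which builds on the spectral perturbation method of Lezaud \cite{Lezaud}. That inequality concerns a stationary chain, whereas the validation sample starts where the learning sample stops. They therefore set aside the first validation points, couple the others with a stationary chain, account for the effect on the empirical minimizer, and tune the number of points set aside.

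Other approaches to concentration for Markov chains are available. Chung et al.\ \cite{Chung} prove multiplicative Chernoff bounds for finite chains by a recursion in $L^2$, and Saks et al.\ \cite{Saks} obtain a mixing-time bound from product moments. Kachaiev \cite{Kachaiev} gives a short proof of a Hoeffding inequality, but such a bound does not use the variance. The elementary Bernstein-type inequality of Huang and Li \cite{Huang} has a standard deviation where the theorem requires a variance; Zhu \cite{Zhu} reaches the variance through resolvent estimates. In \cite{Chung,Kachaiev,Huang,Zhu}, a non-stationary start costs a norm of the initial density, so the problem of the starting point would remain.

Our proof compares each candidate directly with the best one, on the observations where exactly one of the two is right. This is a classical device for independent data (see Devale et al.\ \cite{Devale} for a recent use). We then only need the probability that the chain visits a set $A$ at least as often as a more likely set $B$. We bound it with the Poisson equation, which Glynn and Ormoneit \cite{Glynn} used additively to obtain a Hoeffding inequality. Here its solution serves as a multiplicative weight, in the spirit of the perturbed Lyapunov functions of Kushner \cite{Kushner} and the multiplicative drift conditions of Kontoyiannis and Meyn \cite{Kontoyiannis}. The resulting exponent has the same order as in \cite{Chung}. Our point is that, if the equation is solved for a slightly unbalanced version of $\one_A-\one_B$, the drift inequality holds by inspection and at every state. No concentration inequality, spectral estimate or gap is needed.

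The second section sets up the model and proves this comparison inequality. The third section deduces the theorem of \cite{Garnier}. A lemma which turns the noise assumption into a bound on the mass of $A$ is proved in the Appendix.

\section{The model}
\subsection{The observed process and its mixing time}
The setting is that of \cite[Section 5]{Garnier}. Let $\mathcal Y$ be a finite or countable set and $p\geq 1$ an integer. Let $(Y_i)_{i\in\mathbb Z}$ be a stationary, homogeneous, uniformly ergodic Markov chain on $\mathcal Y$ of order at most $p$. We call $Z_i\coloneqq(Y_{i-1},\dots,Y_{i-p})$ the context at time $i$. Then $X_i\coloneqq(Y_i,Z_i)$ is a Markov chain of order one, with kernel $K$ and stationary law $Q$. We write $X=(Y,Z)$ for a variable with law $Q$, and $\mathbb P_x$, $\mathbb E_x$ for the chain started from $X_0=x$.

\begin{dfntn}
With $d_{TV}(\mu,\nu)\coloneqq\sup_A|\mu(A)-\nu(A)|$, the mixing time is
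\[
\tm\coloneqq\min\Big\{t\geq 1:\ \sup_x d_{TV}(K^t(x,\cdot),Q)\leq \tfrac14\Big\}.
\]
It is finite by uniform ergodicity.
\end{dfntn}

For a bounded function $f$, let $\osc f\coloneqq\sup f-\inf f$. The kernel $K$ does not increase oscillations. The kernel $K^{\tm}$ at least halves them, since any two of its rows are within $1/2$ in total variation. Hence
\begin{equation}\label{osc}
\sum_{j\geq1}\osc(K^jf)\leq\sum_{j\geq 1}2^{-\lfloor j/\tm\rfloor}\osc f=(2\tm-1)\osc f.
\end{equation}
This is our only use of ergodicity.

\subsection{Prediction functions and their losses}
\begin{dfntn}
A prediction function is a map $g:\mathcal Y^p\to\mathcal Y$.
\begin{itemize}
\item Its theoretical loss and its validation loss are
\[
\mathbb L(g)\coloneqq Q(g(Z)\neq Y)\quad\text{and}\quad \hat L_m(g)\coloneqq\frac1m\sum_{i=n+1}^{n+m}\one_{g(Z_i)\neq Y_i}.
\]
\item Its excess loss is $r(g)\coloneqq\mathbb L(g)-\mathbb L(g^*)$, where $g^*$ minimizes $\mathbb L$ over all prediction functions.
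\end{itemize}
\end{dfntn}

Fix a realization $x_1,\dots,x_n$ of the learning sample, and let $g_1,\dots,g_N$ be any prediction functions computed from it; they are written $(\hat g_1^n)_k$ in \cite{Garnier}. The symbols $\mathbb P$ and $\mathbb E$ are conditional on this realization. Thus the $g_k$ are fixed, and the validation sample consists of the first $m$ steps of the chain started from $x_n$. The selected index and the oracle index are
\[
\hat k\in\arg\min_{1\leq k\leq N}\hat L_m(g_k)\quad\text{and}\quad\tilde k\in\arg\min_{1\leq k\leq N}\mathbb L(g_k).
\]

\begin{dfntn}\label{defAB}
To an ordered pair $(g,g')$ of prediction functions, we attach the set where only $g$ is right and the set where only $g'$ is right:
\[
A\coloneqq\{(y,z):g(z)=y\neq g'(z)\},\qquad B\coloneqq\{(y,z):g'(z)=y\neq g(z)\}.
\]
\end{dfntn}
These sets are disjoint, and $Q(B)-Q(A)=r(g)-r(g')$. Moreover, $\hat L_m(g)\leq\hat L_m(g')$ exactly when the validation sample visits $A$ at least as often as $B$.

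\subsection{An exponential inequality}
\begin{prpstn}\label{compare}
Let $A$ and $B$ be disjoint sets of states with $a\coloneqq Q(A)<b\coloneqq Q(B)$. For every state $x$ and every $m\geq1$:
\[
\mathbb P_x\left(\sum_{i=1}^m\one_A(X_i)\geq\sum_{i=1}^m\one_B(X_i)\right)\leq 2\exp\left(-\frac{m(b-a)^2}{16\,\tm\, b}\right).
\]
\end{prpstn}
\subsection*{Proof}
Set
\[
\delta=\frac{b-a}{2b}\leq\frac12,\qquad\lambda=\frac{\delta}{4\tm},\qquad f=\lambda\big(\one_A-(1-\delta)\one_B\big),\qquad c=-\mathbb E_Qf=\frac{(b-a)^2}{16\,\tm\, b}.
\]
Since $K^jf$ has mean $-c$ under $Q$, we have $|K^jf+c|\leq\osc(K^jf)$. By \eqref{osc}, the series $\sum_{j\geq1}(K^jf+c)$ converges uniformly. Let $V$ be its sum, shifted by a constant so that $\sup V=1$. Then $V$ solves the Poisson equation $K(V+f)=V-c$. Also, $\osc V\leq2\lambda(2\tm-1)=\delta-2\lambda$, so
\[
1\geq V\geq1-\delta+2\lambda\geq(1+\lambda)(1-\delta)\geq\tfrac12.
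\]
Let $W=(1+\lambda)^{\one_A-\one_B}$. The function $WV-V$ equals $\lambda V\leq\lambda$ on $A$, equals $-\lambda V/(1+\lambda)\leq-\lambda(1-\delta)$ on $B$, and vanishes elsewhere. So $WV\leq V+f$, and
\[
K(WV)\leq V-c\leq(1-c)V\leq e^{-c}V.
\]
Applying this $m$ times, with the Markov property, gives
\[
\mathbb E_x\big(W(X_1)\cdots W(X_m)V(X_m)\big)\leq e^{-cm}V(x)\leq e^{-cm}.
\]
The variable on the left is positive, and it is at least $1/2$ on the event of the statement. $\blacksquare$

\section{Fast rate under the noise assumption}
We keep the hypothesis of \cite{Garnier}, whose independent counterpart may be found in Boucheron et al.\ \cite{Boucheron}.

\medskip
\noindent\textbf{Noise assumption (H):}
\begin{itemize}
\item There is a function $\omega$, with $\omega(u)/\sqrt u$ non-increasing on $(0,\infty)$, such that every prediction function $g$ satisfies
\[
\sqrt{\mathrm{Var}_Q\big(\one_{g(Z)\neq g^*(Z)}\big)}\leq\omega(r(g)).
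\]
\item The number $\tau=\tau_m^*$ is the least positive root of $\omega(u)=\sqrt m\,u$.
\end{itemize}
Comparing the values of $\omega(u)/\sqrt u$ at $r(g)$ and at $\tau$, we get
\begin{equation}\label{linear}
\mathrm{Var}_Q\big(\one_{g(Z)\neq g^*(Z)}\big)\leq\omega(r(g))^2\leq m\tau\,r(g)\qquad\text{whenever }r(g)\geq\tau.
\end{equation}
The next lemma, proved in the Appendix, transfers this bound to a pair of prediction functions.

\begin{lmm}\label{noise}
Assume {\bf (H)}. If $r(g)\geq r(g')$ and $r(g)\geq2\tau$, the set $A$ attached to $(g,g')$ satisfies
\[
Q(A)\leq5m\tau\,\big(r(g)+r(g')\big).
\]
\end{lmm}

\begin{rmrk}
The proof in \cite{Garnier} uses $\omega$ as a non-decreasing bound on the standard deviation of the loss difference $\one_{g(Z)\neq Y}-\one_{g^*(Z)\neq Y}$. If {\bf (H)} is read in that way, the whole Appendix can be replaced by one line: with $a=Q(A)\leq b=Q(B)$,
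\[
2a\leq a+b-(b-a)^2=\mathrm{Var}_Q(\one_B-\one_A)\leq\big(\omega(r(g))+\omega(r(g'))\big)^2\leq4m\tau\,r(g).
\]
As stated, however, {\bf (H)} does not require $\omega$ to be monotone, and it concerns another variance, which vanishes when $g$ differs from $g^*$ everywhere. The Appendix treats the assumption as stated, so the results below hold under both readings.
\end{rmrk}

\subsection{Exponential bound and oracle inequality}
\begin{thrm}\label{main}
Assume {\bf (H)}, let $0<\theta<1$, and set
\[
R\coloneqq16\,\tm\left(\frac{4(1+\theta)}{\theta}\,\tau_m^*+\frac1m\right).
\]
For every realization of the learning sample and every $\varepsilon\geq0$:
\begin{equation}\label{tail}
\mathbb P\big(r(g_{\hat k})-(1+\theta)r(g_{\tilde k})>\varepsilon\big)\leq2Ne^{-\varepsilon/R}.
\end{equation}
Consequently,
\begin{equation}\label{oracle}
\mathbb E\,r(g_{\hat k})\leq(1+\theta)r(g_{\tilde k})+R\ln(2eN).
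\end{equation}
\end{thrm}
\subsection*{Proof}
Since $R\geq128\tau$, the right side of \eqref{tail} exceeds $1$ when $\varepsilon<2\tau$. So let $\varepsilon\geq2\tau$. Write $\tilde r=r(g_{\tilde k})$, and consider an index $k$ such that
\[
\Delta\coloneqq r(g_k)-\tilde r>\theta\tilde r+\varepsilon.
\]
Then $\Delta\geq\varepsilon$ and $\Delta^2\geq4\theta\tilde r\varepsilon$. Let $a$ and $b=a+\Delta$ be the masses of the sets attached to $(g_k,g_{\tilde k})$. Lemma \ref{noise} gives $b\leq5m\tau(2\tilde r+\Delta)+\Delta$, so
\[
\frac{b}{m\Delta^2}\leq\frac1\varepsilon\left(\frac{5\tau}{2\theta}+5\tau+\frac1m\right)\leq\frac{R}{16\,\tm\,\varepsilon}.
\]
By Proposition \ref{compare} with $x=x_n$,
\[
\mathbb P(\hat k=k)\leq\mathbb P\big(\hat L_m(g_k)\leq\hat L_m(g_{\tilde k})\big)\leq2e^{-\varepsilon/R}.
\]
Summing over these indices $k$ proves \eqref{tail}. Inequality \eqref{oracle} follows by integration, because
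\begin{equation}\label{integral}
\int_0^\infty\min\big(1,Me^{-\varepsilon/R}\big)\,d\varepsilon=R\ln(eM)\qquad\text{for all }M\geq1\text{ and }R>0.
\end{equation}
$\blacksquare$

\subsection{Bounds with the pseudo spectral gap}
The statement in \cite{Garnier} involves Paulin's pseudo spectral gap $\gamma_{ps}\coloneqq\max_{j\geq1}\gamma\big((K^*)^jK^j\big)/j$, where $K^*$ is the adjoint of $K$ in $L^2(Q)$ and $\gamma$ denotes the spectral gap. All we need about this positive number is $\gamma_{ps}\leq1$, which holds because the operators $(K^*)^jK^j$ are positive semidefinite.

\begin{thrm}[Garnier et al.\ {\cite[Theorem 5.1]{Garnier}}]\label{GLR}
Assume {\bf (H)}, let $0<\theta<1$, and set
\[
M_0\coloneqq N+2\exp\left(\frac{\ln2}{\tm}\right),\qquad
R_0\coloneqq(1+\theta)\,\frac{4\tm\left(16\big(1+\frac1{\gamma_{ps}}\big)m\tau_m^*+80\theta\right)}{\theta\,\gamma_{ps}\,m}.
\]
For every realization of the learning sample and every $\varepsilon\geq0$:
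\[
\mathbb P\Big(\mathbb L(g_{\hat k})-\mathbb L(g^*)-(1+\theta)\big(\mathbb L(g_{\tilde k})-\mathbb L(g^*)\big)>\varepsilon\Big)\leq M_0e^{-\varepsilon/R_0},
\]
and
\[
\mathbb E\big(\mathbb L(g_{\hat k})-\mathbb L(g^*)\big)\leq(1+\theta)\big(\mathbb L(g_{\tilde k})-\mathbb L(g^*)\big)+R_0\ln(eM_0).
\]
\end{thrm}
\subsection*{Proof}
As $\gamma_{ps}\leq1$, we have $R_0\geq(1+\theta)\tm(128\tau/\theta+320/m)\geq2R$. A probability is at most its square root, so \eqref{tail} gives the bound $\sqrt{2N}e^{-\varepsilon/(2R)}\leq M_0e^{-\varepsilon/R_0}$. The second inequality follows from \eqref{integral}. $\blacksquare$

\begin{rmrk}
The coefficient of $\tau_m^*$ is of order $\tm/\theta$ in Theorem \ref{main}, and of order $\tm/(\theta\gamma_{ps}^2)$ in Theorem \ref{GLR}. Under the condition of Mammen and Tsybakov \cite{Mammen}, $\omega(u)=(u/h)^{\alpha/2}$ with $h>0$ and $0<\alpha\leq1$. Then $\tau_m^*=(mh^\alpha)^{-1/(2-\alpha)}$, and \eqref{oracle} reads
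\[
\mathbb E\,r(g_{\hat k})\leq(1+\theta)r(g_{\tilde k})+16\,\tm\left(\frac{4(1+\theta)}{\theta\,(mh^\alpha)^{1/(2-\alpha)}}+\frac1m\right)\ln(2eN).
\]
For $\alpha=1$ and fixed $h$ and $\theta$, the remainder is of order $\tm\ln(2eN)/m$.
\end{rmrk}

\section{Appendix}
\subsection{Proof of Lemma \ref{noise}}
Let $\pi$ be the law of the context $Z$, and let $s=Q(A)/4$, which we may assume positive. The sets $A$ and $B$ are disjoint and $Q(A)\leq Q(B)$, so $s\leq1/8$.

Let $E=\{g\neq g^*\}\cup\{g'\neq g^*\}$. For $S\subset E$, let $g_S$ equal $g$ on $S\cap\{g\neq g^*\}$, $g'$ on the rest of $S$, and $g^*$ outside $S$. Then $\{g_S\neq g^*\}=S$. By the optimality of $g^*$, an excess loss is a sum of non-negative terms, one for each context. Hence $S\mapsto r(g_S)$ is a measure on $E$, with total mass between $r(g)\geq2\tau$ and $r(g)+r(g')$. It is enough to find $S\subset E$ such that
\begin{equation}\label{goal}
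r(g_S)\geq\tau\quad\text{and}\quad s\leq\pi(S)\leq1-s,
\end{equation}
for then \eqref{linear} gives
\[
\frac{Q(A)}5\leq s(1-s)\leq\pi(S)(1-\pi(S))\leq m\tau\,r(g_S)\leq m\tau\big(r(g)+r(g')\big).
\]

We have $\pi(E)\geq Q(A)=4s$. If $\pi(E)\leq1-s$, take $S=E$. Suppose now that $\pi(E)>1-s$.

No single context $z$ has mass above $1-2s$. Indeed, let $y$ be the first coordinate of $z$. By stationarity, $Q(Y\neq y)\leq1-\pi(z)$. One of the sets $A$ and $B$ omits the state $(y,z)$, so
\[
4s\leq Q(X\neq(y,z))\leq Q(Y\neq y)+Q(Z\neq z)\leq2(1-\pi(z)).
\]

Take a finite set $T\subset E$ with $\pi(T)\geq s$, minimal for inclusion. Either $T$ is a single context, or it is the union of two sets of mass less than $s$. In both cases $\pi(T)\leq1-2s$, so $\pi(E\setminus T)>s$. The disjoint sets $T$ and $E\setminus T$ therefore both have mass in $[s,1-s]$. Since $r(g_T)+r(g_{E\setminus T})\geq2\tau$, one of them satisfies \eqref{goal}. $\blacksquare$

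\end{document}
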